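\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof That Degree-Four Vector-Coordinate SoS\\ Misses the MUB Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarkar proved that, for all $d\ge2$ and $m\ge1$, independent Haar-random bases give a degree-four pseudoexpectation for $m$ mutually unbiased bases in $\C^d$ in two vector-coordinate formulations: one by quartic equations and one by $2\times2$ semidefinite constraints. We give a proof in a few lines. A sign change shows that each quartic constraint is orthogonal to all polynomials of degree at most three, and the semidefinite case follows by completing a square. No operator-norm estimate is needed. For the quartic formulation the proof gives more: there is no Sum-of-Squares refutation of degree below eight. This is sharp when $m>d+1$.
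\end{abstract}

\section{Introduction}

Orthonormal bases $B_1,\ldots,B_m$ of $\C^d$ are \emph{mutually unbiased bases} (MUBs) if
\[
|\ip{v}{w}|^2=\frac1d
\]
whenever $v$ and $w$ come from different bases. For $d\ge2$ there can be at most $d+1$ of them, and prime-power dimensions attain this number \cite{WF1989}.

Open Problem 23 of Randomstrasse101 \cite{Randomstrasse2026} asks if Sum-of-Squares (SoS) can exclude seven MUBs in $\C^6$ at degree four. It takes the coordinates of the vectors as unknowns and offers two encodings of unbiasedness, by quartic equations and by $2\times2$ Hermitian matrix inequalities. Sarkar \cite[Theorems 5.1 and 7.1]{Sarkar2026} answered no for both. His main result is that, for every $d\ge2$ and $m\ge1$, averaging over $m$ independent Haar-random bases is a degree-four pseudoexpectation for either encoding.

Nearly all the work in that proof goes into the matrix inequalities. They are deduced from a bound on the norm of multiplication by $z=\ip{v}{w}$, compressed to affine polynomials \cite[Theorem 6.1]{Sarkar2026}. To obtain the bound, one decomposes affine polynomials under phase rotations of the vectors, finds the two pairs of components that $z$ couples, evaluates these blocks in coordinates, and recombines them by orthogonality and Cauchy--Schwarz.

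We keep Sarkar's pseudoexpectation and remove all of these steps. The observation is that
\[
\E\bigl[h\,(|z|^2-1/d)\bigr]=0
\]
holds for every polynomial $h$ of degree at most three, whereas \cite{Sarkar2026} uses it only for constant $h$. The reason is that a monomial of degree at most three cannot be quadratic in each of two bases. Since $|z|^2-1/d$ is minus the determinant of the $2\times2$ constraint, this one identity handles both encodings. It also extends the lower bound for the quartic encoding from degree four to degree seven. The whole argument consists of the proofs of Theorems~\ref{thm:quartic} and~\ref{thm:lmi}.

Section~\ref{sec:projector} is not needed for the lower bounds. It rederives Sarkar's degree-four refutation of $m>d+1$ in projector coordinates, and concludes that for these $m$ the quartic vector-coordinate encoding requires degree exactly eight.

The tools are standard. Our sign change is a special case of the phase invariance used in \cite{Sarkar2026}. Completing the square is the usual Schur complement; see \cite{HuangNie2024} for one use of it in polynomial matrix optimization. Other relaxations of the MUB problem are studied by Bandeira, Doppelbauer, and Kunisky \cite{BDK2022} and by Gribling and Polak \cite{GriblingPolak2024}. Recent computer-assisted preprints report that $\C^6$ has at most three MUBs \cite{OpenAI2026,CWT2026}. We use none of these results.

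\section{The two vector-coordinate systems}

Throughout, $d\ge2$, $m\ge1$, $c=1/\sqrt d$, and $\ip{x}{y}=x^*y$. The unknowns are vectors $v_i^{(k)}\in\C^d$ for $1\le k\le m$ and $1\le i\le d$. Polynomials, monomials and degrees refer to the real and imaginary parts of their entries.

Both systems contain the real and imaginary parts of the orthonormality equations
\[
\ip{v_i^{(k)}}{v_j^{(k)}}-\delta_{ij}=0.
\]
A \emph{cross pair} is a pair $x=v_i^{(k)}$, $y=v_j^{(\ell)}$ with $k\ne\ell$. To it we attach
\[
z=\ip{x}{y},\qquad
q=|z|^2-c^2,\qquad
M=\begin{pmatrix}c&z\\ \overline z&c\end{pmatrix}.
\]
The \emph{quartic formulation} adds $q=0$ for every cross pair. The \emph{semidefinite formulation} adds $M\succeq0$ for every cross pair.

\section{Pseudoexpectations and refutations}

At degree $t$, an SoS proof may use three kinds of terms:
\begin{enumerate}
\item squares $f^2$, where $f$ is a real polynomial and $2\deg f\le t$;
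\item products $hp$, where $p=0$ is a constraint, $h$ is a real polynomial, and $\deg(hp)\le t$;
\item localizing terms $g^*Mg$, where $M\succeq0$ is a constraint, $g$ is a vector of complex polynomials, and $2\deg g+2\le t$.
\end{enumerate}
A \emph{degree-$t$ refutation} writes $-1$ as a sum of such terms. A \emph{degree-$t$ pseudoexpectation} for the system is a linear functional on real polynomials of degree at most $t$ that sends $1$ to $1$, vanishes on terms of the second kind, and is nonnegative on the other two kinds. Its existence excludes a degree-$t$ refutation, and it restricts to a pseudoexpectation of each lower degree. For $t=4$ these are the definitions of \cite{Sarkar2026}.

\section{The Haar pseudoexpectation and the quartic formulation}

Following \cite{Sarkar2026}, take independent Haar-random unitary matrices $U_1,\ldots,U_m$, and evaluate polynomials at $v_i^{(k)}=U_ke_i$. We call the resulting expectation $\E$ the \emph{Haar expectation}. It is nonnegative on squares. It vanishes on all multiples of the orthonormality equations, because every sample satisfies them. Only the cross-pair constraints remain to be checked.

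Besides independence, we need two facts:
\begin{equation}\label{eq:facts}
-U_k\text{ has the same law as }U_k,
\qquad
\E[xx^*]=I/d\ \text{ for each column $x$ of }U_k.
\end{equation}
The second holds because $\E[xx^*]$ has trace one and commutes with every unitary.

\begin{theorem}[Quartic formulation]\label{thm:quartic}
Let $d\ge2$ and $m\ge1$. For every cross pair and every real polynomial $h$ of degree at most three,
\begin{equation}\label{eq:key}
\E[hq]=0.
\end{equation}
Hence the Haar expectation is a pseudoexpectation of degree seven, and in particular of degree four, for the quartic formulation. That formulation has no SoS refutation of degree at most seven.
\end{theorem}

\begin{proof}
We may assume that $h$ is a monomial. The cross pair involves two bases, and $h$ has degree at most one in the variables of one of them. As $q$ is symmetric in $x$ and $y$, we may take this to be the basis $U_k$ containing $x$. Fix all other bases and average over $U_k$.

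If $h$ has degree one in $U_k$, then $hq$ changes sign under $U_k\mapsto-U_k$, so its average is zero. If $h$ has degree zero in $U_k$, then it is a constant factor, and the average of $q=y^*xx^*y-1/d$ is $y^*(I/d)y-1/d=0$.
\end{proof}

\section{The semidefinite formulation}

\begin{theorem}[Semidefinite formulation]\label{thm:lmi}
Let $d\ge2$ and $m\ge1$. The Haar expectation is a degree-four pseudoexpectation for the semidefinite formulation. That formulation therefore has no degree-four SoS refutation.
\end{theorem}

\begin{proof}
Fix a cross pair, and let $g=(g_1,g_2)^T$, where $g_1,g_2$ are complex affine polynomials in all the variables. Completing the square gives
\[
c\,g^*Mg=|cg_1+zg_2|^2-|g_2|^2q.
\]
The real polynomial $|g_2|^2$ has degree at most two, so the last term has expectation zero by \eqref{eq:key}. Thus $c\,\E[g^*Mg]=\E|cg_1+zg_2|^2\ge0$. Although this square may have degree six, its expectation is defined and nonnegative because $\E$ comes from a probability measure.
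\end{proof}

This completes the proof of the main result of \cite{Sarkar2026}.

\begin{remark}[A finite model]
Both proofs apply to any independent random orthonormal bases satisfying \eqref{eq:facts}. For example, take $v_i^{(k)}=\varepsilon_ke_{i+s_k}$, with indices modulo $d$, where all the signs $\varepsilon_k\in\{\pm1\}$ and shifts $s_k\in\mathbb Z/d\mathbb Z$ are independent and uniform. So signed cyclic shifts of the standard basis already witness both lower bounds.
\end{remark}

\section{Projector coordinates and sharpness}\label{sec:projector}

Index the vectors by pairs $a=(k,i)$. Let $\Gamma$ be the block-diagonal matrix with $m$ blocks $(\delta_{ij}-1/d)_{i,j=1}^d$. For a family of MUBs, $\Gamma$ is the Gram matrix of the centered projectors $v_av_a^*-I/d$. These lie in the space of traceless Hermitian matrices, which we identify isometrically with $\R^{d^2-1}$. Accordingly, the \emph{centered projector Gram system} of \cite{Sarkar2026} has unknowns $w_a\in\R^{d^2-1}$ and quadratic constraints
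\[
G_{ab}-\Gamma_{ab}=0,\qquad\text{where }G_{ab}=w_a^Tw_b.
\]
The next result is \cite[Theorem 8.1]{Sarkar2026}. Its proof, there and here, is a form of the classical argument for the Welch bound \cite{Welch1974}.

\begin{theorem}[Projector-coordinate refutation]\label{thm:projector}
If $d\ge2$ and $m>d+1$, the centered projector Gram system has a degree-four SoS refutation.
\end{theorem}

\begin{proof}
The matrix $\Gamma$ is an orthogonal projection of rank $m(d-1)$, so $\sum_a\Gamma_{aa}=\sum_{a,b}\Gamma_{ab}^2=m(d-1)$. Expanding a Frobenius norm, we get
\begin{equation}\label{eq:welch}
\begin{aligned}
\Bigl\|I-\sum_aw_aw_a^T\Bigr\|_F^2
&=d^2-1-2\sum_aG_{aa}+\sum_{a,b}G_{ab}^2\\
&=(d-1)(d+1-m)+\sum_{a,b}(G_{ab}+\Gamma_{ab}-2\delta_{ab})(G_{ab}-\Gamma_{ab}).
\end{aligned}
\end{equation}
The left side is a sum of squares of quadratics, and $(d-1)(d+1-m)<0$. Moving the last sum to the left and rescaling gives the refutation.
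\end{proof}

With Theorems~\ref{thm:quartic} and~\ref{thm:lmi}, this recovers Sarkar's degree-four separation between vector and projector coordinates. It also shows that the degree in Theorem~\ref{thm:quartic} is optimal.

\begin{corollary}[Exact refutation degree]\label{cor:eight}
If $d\ge2$ and $m>d+1$, the least degree of an SoS refutation of the quartic vector-coordinate formulation is eight.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:quartic} gives the lower bound. For the upper bound, put $n_a=\|v_a\|^2$ and $z_{ab}=\ip{v_a}{v_b}$, and substitute the traceless matrix $v_av_a^*-n_aI/d$ for $w_a$ in \eqref{eq:welch}. Then
\[
G_{ab}-\Gamma_{ab}=\bigl(|z_{ab}|^2-\Gamma_{ab}-1/d\bigr)-\frac{n_a(n_b-1)+(n_a-1)}{d}.
\]
For a cross pair, the first bracket is $q$. Within one basis it is
\[
(\operatorname{Re}z_{ab}+\delta_{ab})(\operatorname{Re}z_{ab}-\delta_{ab})+(\operatorname{Im}z_{ab})^2.
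\]
In both cases $G_{ab}-\Gamma_{ab}$ is a sum of constraint multiples of degree at most four. The substitution is quadratic, so \eqref{eq:welch} yields a refutation of degree eight.
\end{proof}

\section{Dimension six and Open Problem 23}

The case $(d,m)=(6,7)$ of Theorems~\ref{thm:quartic} and~\ref{thm:lmi} gives Sarkar's negative answer to Open Problem 23, with a stronger bound for the first encoding.

\begin{corollary}
In vector coordinates, the existence of seven MUBs in $\C^6$ has no SoS refutation of degree at most seven in the quartic formulation, and none of degree four in the semidefinite formulation.
\end{corollary}

\section{Scope and limitations}

As in \cite{Sarkar2026}, the lower bounds concern the two vector-coordinate systems and do not cover projector or noncommutative hierarchies. We determine the exact refutation degree only for the quartic formulation with $m>d+1$.

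Our proof makes no use of the auxiliary estimate \cite[Theorem 6.1]{Sarkar2026}, which says that $|\E[zfg]|\le d^{-1}(\E|f|^2\,\E|g|^2)^{1/2}$ for a cross pair and complex affine polynomials $f,g$. For readers who want it for its own sake, it too follows from \eqref{eq:facts}. For each coordinate $r$,
\[
\E[\overline{x_r}y_rfg]=\E[\overline{x_r}f]\,\E[y_rg]+\E[y_rf]\,\E[\overline{x_r}g].
\]
Indeed, for monomials $f,g$ both sides vanish unless one is a variable of the basis of $x$ and the other a variable of the basis of $y$, and in that case the identity follows from independence. Now sum over $r$, and apply Cauchy--Schwarz and then Bessel's inequality for the $2d$ orthonormal functions $\sqrt d\,x_r$ and $\sqrt d\,\overline{y_r}$.

\end{document}
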